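# On the Worst-Case Complexity of the dqds Algorithm with Off-Diagonal Deflation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of iterations of the dqds algorithm, in exact arithmetic, when its only deflation is to discard off-diagonal entries that are negligible at a tolerance $\varepsilon$. For bidiagonal matrices of order $m\le 1/\varepsilon$ and condition number at most $\varepsilon^{-m}$, every positivity-preserving shift strategy that meets a weak progress condition terminates in $O(m\log^2(1/\varepsilon))$ iterations, regardless of the gaps between the singular values. Conversely, for large $m$ and $\varepsilon\le m^{-8}$, one well-conditioned matrix forces $\Omega(\min\{m\log^2(1/\varepsilon),\,m^{3/2}\})$ iterations on every strategy whose shifts stay below the smallest eigenvalue by a relative margin $\varepsilon^{O(1)}$. This bound is sharp. If also $m\ge\log^4(1/\varepsilon)$, all strategies with both properties have the same worst case, $\Theta(m\log^2(1/\varepsilon))$. They range from the Johnson shift to a shift that is exact up to relative error $\varepsilon$.

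## 1 Introduction

The singular values of a real matrix are usually computed by reducing it to an upper bidiagonal matrix $B$, of order $m$ say, and then iterating on $B$. The standard iteration is the differential quotient difference with shift (dqds) algorithm of Fernando and Parlett [6], available in LAPACK as DLASQ [13]. Each iteration takes $O(m)$ operations and subtracts a shift, which must be less than the smallest eigenvalue of $B^{\mathrm T}B$. Off-diagonal entries are discarded once they are negligible at a tolerance $\varepsilon$.

Aishima, Matsuo, Murota and Sugihara [1] proved that the iteration converges for all such shifts, and that its order is 1.5 when the shift comes from the Johnson bound [7]. Orders of convergence have since been found for many other shifts; see the survey [2]. These theorems describe a fixed matrix in the limit of many iterations, and they do not bound the number of iterations.

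Li, Gu and Parlett [9] found matrices on which DLASQ, as of LAPACK 3.4.0, exceeded its iteration limit. They added a bisection-like safeguard to the shifts and a new kind of deflation, called d-deflation, which discards a negligible auxiliary variable. For the modified algorithm they obtained a bound of $O(m\log(m/\varepsilon))$ iterations. To our knowledge this is the best published worst-case bound for a variant of dqds. It leaves two questions open. What does the classical algorithm cost? Could a better shift alone have given the same bound?

This paper answers both questions in the parameter ranges stated below. Write $L=\log(1/\varepsilon)$.

- Theorem 4.1 is a quantitative global convergence theorem for all positivity-preserving shifts. It assumes nothing about gaps, and it holds across deflations.
- Theorem 5.1 deduces termination in $O(mL^2)$ iterations under a weak progress condition, apart from a term that is doubly logarithmic in the condition number.
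- Theorem 6.1 gives, for large $m$ and $\varepsilon\le m^{-8}$, a matrix that requires $\Omega(\min\{mL^2,m^{3/2}\})$ iterations. This holds for *every* choice of shifts that keeps a relative margin $\varepsilon^{O(1)}$ from the smallest eigenvalue.

For $L^4\le m\le\varepsilon^{-1/8}$ the bounds match (Corollary 6.1). Among strategies with progress and margin, the choice of shift then affects the worst case only by a constant factor. That worst case exceeds the cost of bisection by a factor of order $L$, and the bound of [9] cannot be reached by such shifts alone.

The margin models the fact that a shift is computed to limited precision, and it cannot be dropped. The Johnson shift has such a margin automatically. The iteration itself is analyzed in exact arithmetic, and the constants are not tuned for double precision. The lower bound does not cover d-deflation, which LAPACK adopted in version 3.4.1, or aggressive early deflation [11].

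## 2 Notation

Throughout, $0<\varepsilon\le1/2$, $m\ge2$, and logarithms are natural. Implied constants are absolute unless stated otherwise. A bidiagonal matrix of order $\ell$ is written

$$B=\begin{pmatrix}\sqrt{q_1}&\sqrt{e_1}&&\\&\sqrt{q_2}&\ddots&\\&&\ddots&\sqrt{e_{\ell-1}}\\&&&\sqrt{q_\ell}\end{pmatrix},\qquad q_k>0,\quad e_k>0,$$

with $e_0=e_\ell=0$. Its extreme singular values are $\sigma_{\min}$ and $\sigma_{\max}$, and $\kappa(B)=\sigma_{\max}/\sigma_{\min}$. The $k$th unit vector is $\mathbf 1_k$.

A *Jacobi matrix* $T$ is symmetric and tridiagonal with positive off-diagonal entries $t_1,\dots,t_{\ell-1}$. We put $\tau(T)=t_1\cdots t_{\ell-1}$. The principal submatrix on rows $i,\dots,j$ is $T[i,j]$. An empty matrix has determinant 1 and counts as positive definite.

We use two classical facts [3, 12]. First, the eigenvalues $\lambda_i$ of $T$ are simple, and the unit eigenvectors $v^i$ satisfy

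$$|v^i_1v^i_\ell|\prod_{r\ne i}|\lambda_i-\lambda_r|=\tau(T).\tag{1}$$

Second, any distinct numbers $\lambda_i$ and any positive numbers $(v^i_1)^2$ with sum 1 arise from a Jacobi matrix.

## 3 The dqds algorithm with deflation

A *block* is a pair $(B,S)$, where $S\ge0$ is the accumulated shift. Its *eigenvalues* are those of $BB^{\mathrm T}+SI$. A shift $s$ is *admissible* if $0\le s<\sigma_{\min}(B)^2$. All shifts below are assumed admissible.

**Algorithm 3.1** (dqds with off-diagonal deflation)

**Initialization:** Apply Split to $(B,0)$, where $B$ is the input matrix of order $m$.

**One iteration:** For every block $(B,S)$ of order $\ell\ge2$, do the following.

1. Choose a shift $s$ and put $d_1:=q_1-s$.
2. For $k=1,\dots,\ell-1$, put $\hat q_k:=d_k+e_k$, $\ \hat e_k:=e_kq_{k+1}/\hat q_k$, $\ d_{k+1}:=d_kq_{k+1}/\hat q_k-s$.
3. Put $\hat q_\ell:=d_\ell$ and apply Split to $(\hat B,S+s)$.

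**Split**$(B,S)$**:** Put $\delta_1:=q_1$. For $k=1,\dots,\ell-1$, set $e_k:=0$ if $e_k\le\varepsilon^2(S+\delta_k)$, and then put $\delta_{k+1}:=q_{k+1}\delta_k/(\delta_k+e_k)$. Each resulting diagonal piece becomes a block with accumulated shift $S$.

**Termination:** Stop when all blocks have order 1, and return the numbers $\sqrt{S+q_1}$.

The test in Split combines the usual criteria [5, 13]. Apart from the choice of shifts, an iteration costs $O(m)$ operations. For an admissible shift, all $d_k,\hat q_k,\hat e_k$ are positive and $\hat B^{\mathrm T}\hat B=BB^{\mathrm T}-sI$ [1, Section 3].

A *chain* is a sequence of blocks $(B^{(n)},S^{(n)})$ produced by Split, each arising from the preceding one in one iteration. Along a chain we put

$$T^{(n)}=B^{(n)}(B^{(n)})^{\mathrm T}+S^{(n)}I.$$

Let $a_n\le A_n$ be the extreme eigenvalues of $T^{(n)}$, and let $\kappa_n=\sqrt{A_n/a_n}$. For a bidiagonal matrix $C$, we call the passage from $C^{\mathrm T}C+SI$ to $CC^{\mathrm T}+SI$ an *exchange at $S$*. It preserves eigenvalues.

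**Lemma 3.1** (Basic properties).

(a) *When one entry is discarded, the ratio of each old eigenvalue to the corresponding new one lies in $[(1-\varepsilon)^2,(1+\varepsilon)^2]$.*

(b) *The matrix $T^{(n)}$ is obtained from $T^{(n-1)}$ by taking a leading principal submatrix, making an exchange at $S^{(n)}$, and taking a trailing principal submatrix. In particular, $[a_n,A_n]\subset[a_{n-1},A_{n-1}]$. The initial Split does not enlarge the spectral interval either.*

(c) *If $B^{(n)}$ has order $\ell$ and $1\le k<\ell$, then $e_k^{(n)}>\varepsilon^2a_n$. If also $n\ge1$, then $q_k^{(n)}>\varepsilon^2a_{n-1}$.*

*Proof.* The recurrence in Split gives $\delta_k=\|B^{-1}\mathbf 1_k\|^{-2}$.

(a) Let $B_0$ be $B$ with $e_k$ discarded. Since $B_0^{-1}\mathbf 1_k=B^{-1}\mathbf 1_k$, every vector $x$ satisfies $\delta_kx_k^2\le\|B_0^{\mathrm T}x\|^2$. Hence

$$\|(B-B_0)^{\mathrm T}x\|^2=e_kx_k^2\le\varepsilon^2\bigl(S\|x\|^2+\|B_0^{\mathrm T}x\|^2\bigr).$$

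The triangle inequality and the minimax principle give the claim.

(b) Let $B^{(n)}=\hat B[i,j]$ and $C=\hat B[1,j]$. Then $C^{\mathrm T}C+S^{(n)}I=T^{(n-1)}[1,j]$, and $T^{(n)}$ is the trailing part of $CC^{\mathrm T}+S^{(n)}I$. The inclusions follow by interlacing.

(c) An entry that survives Split exceeds $\varepsilon^2(S+\delta_k)$, and $\delta_k\ge\sigma_{\min}^2$. The second claim follows from $\hat q_k>e_k$. □

We consider two conditions on the shifts. In the second, $K\ge1$ is a parameter.

> **Condition (P)** (progress). $s\ge\sigma_{\min}^2/(4m)$ whenever the current matrix satisfies $\sigma_{\max}^2\le2\sigma_{\min}^2$.
>
> **Condition (M$_K$)** (margin). $s\le(1-\varepsilon^K)\sigma_{\min}^2$ always.

The Johnson shift is

$$s=(\max\{\lambda,0\})^2,\qquad \lambda=\min_k\left\{\sqrt{q_k}-\tfrac12\left(\sqrt{e_{k-1}}+\sqrt{e_k}\right)\right\}.$$

**Lemma 3.2** (The Johnson shift). *In Algorithm 3.1 the Johnson shift is admissible and satisfies* (P). *If $m\ge4$ and $\varepsilon\le m^{-8}$, it also satisfies* (M$_3$).

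*Proof.* The matrix $B[k,k+1]$ and its inverse are submatrices of $B$ and $B^{-1}$, so its two singular values lie in $[\sigma_{\min},\sigma_{\max}]$. The square of their difference is $(\sqrt{q_k}-\sqrt{q_{k+1}})^2+e_k$. Thus $\sqrt{e_k}\le\sigma_{\max}-\sigma_{\min}$. As $\sqrt{q_k}\ge\sigma_{\min}$, we get $\lambda\ge2\sigma_{\min}-\sigma_{\max}$. In the situation of (P) this gives $s\ge\sigma_{\min}^2/4$.

Now write $\sigma=\sigma_{\min}$ and $\lambda=(1-h)\sigma$. The other claims follow once we show that $h>\varepsilon^2/(1000\ell^2)$. Let $\bar B$ be $B$ with its off-diagonal entries negated, and take unit vectors with $\bar Bv=\sigma u$ and $\bar B^{\mathrm T}u=\sigma v$. Lemma 3.1(c) gives $\sqrt{e_k}\ge\varepsilon\sigma$, and therefore

$$\sigma\left(1-\tfrac12\|u-v\|^2\right)=v^{\mathrm T}\bar Bv\ge\lambda+\frac{\varepsilon\sigma}{2}\sum_{k<\ell}(v_k-v_{k+1})^2 .$$

Suppose that $h\le\varepsilon^2/(1000\ell^2)$. Then $\|u-v\|\le\varepsilon/(22\ell)$, and any two components of $v$ differ by at most $1/\sqrt{1000\ell}$. After a common change of sign, $u_1,v_2\ge0.9/\sqrt\ell$. The first row and first column of $\bar B$ now give

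$$0.81\,\varepsilon\sigma/\ell\le\sqrt{e_1}\,u_1v_2=\sigma(v_1^2-u_1^2)\le\varepsilon\sigma/(11\ell),$$

a contradiction. □

Condition (P) therefore holds for the sharper Ostrowski-type and Brauer-type bounds of [8]. It also holds for the Newton shift $1/\operatorname{tr}((B^{\mathrm T}B)^{-1})$, which is at least $\sigma_{\min}^2/m$, and for all larger trace shifts [14]. Any of these, multiplied by $1-\varepsilon$, satisfies both (P) and (M$_1$).

## 4 Convergence of the dqds without gap assumptions

In this section we bound the time for which two different eigenvalues can stay in one block. The tool is a quantity that grows at each exchange and loses little when a row is removed.

Fix $0<\alpha<\beta\le1$ and $0<\mu\le1$. We say that a Jacobi matrix *spans* $[\alpha,\beta]$ if its eigenvalues lie in $[0,1]$, the smallest is at most $\alpha$, and the largest is at least $\beta$. For such a matrix $T$ of order $\ell$, and $1\le j\le\ell$, put

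$$f_j=\frac{\det(T[1,j-1]-\alpha I)}{t_1\cdots t_{j-1}},\qquad g_j=\frac{\det(\beta I-T[j+1,\ell])}{t_j\cdots t_{\ell-1}}.$$

Then $((-1)^{j-1}f_j)$ is the unique vector with first component 1 that is annihilated by the first $\ell-1$ rows of $T-\alpha I$. Likewise, $(g_j)$ is the unique vector with last component 1 that is annihilated by the last $\ell-1$ rows of $T-\beta I$.

Let $k(T)$ be the largest index $k$ with $f_1,\dots,f_k>0$, and let $p(T)$ be the smallest index $p$ with $g_p,\dots,g_\ell>0$. By Sylvester's criterion,

- $j\le k(T)$ if and only if $T[1,j-1]-\alpha I$ is positive definite;
- $j\ge p(T)$ if and only if $\beta I-T[j+1,\ell]$ is positive definite.

Define

$$F(T)=\sum_{j\le k(T)}f_j^2,\qquad G(T)=\sum_{j\ge p(T)}g_j^2,\qquad \Psi(T)=F(T)\,G(T)\,\tau(T)^2\mu^{p(T)-1}.$$

In the language of orthogonal polynomials, $F$ and $G$ are reciprocal Christoffel functions stopped at the first change of sign. We have $F,G\ge1$, while the determinants and the $t_j$ have absolute value at most 1. Hence

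$$\mu^{\ell-1}\tau(T)^2\le\Psi(T)\le\ell^2/\tau(T)^2.\tag{2}$$

**Lemma 4.1** (Removal of a row). *Let $T'$ be $T$ without its first, or its last, row and column. If both matrices span $[\alpha,\beta]$, then $\Psi(T')\ge\Psi(T)/2$.*

*Proof.* Suppose that the last row is removed. As $T'-\alpha I$ is not positive definite, we have $k(T)<\ell$ and $F(T')=F(T)$. Also $p(T')\le p(T)$. Consider

$$G(T)\tau(T)^2=\sum_{j\ge p(T)}\det(\beta I-T[j+1,\ell])^2\,(t_1\cdots t_{j-1})^2.$$

For $p(T)\le j<\ell$, Fischer's inequality gives

$$\det(\beta I-T[j+1,\ell])\le(\beta-T_{\ell\ell})\det(\beta I-T[j+1,\ell-1]).$$

So the $j$th term is at most the $j$th term for $T'$. The term with $j=\ell$ is at most the term with $j=\ell-1$ for $T'$. Thus $G(T)\tau(T)^2\le2G(T')\tau(T')^2$, as required.

If the first row is removed, the same argument applies with $F$ and $G$ interchanged. In that case $p(T')=p(T)-1$. □

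**Lemma 4.2** (Growth at an exchange). *Suppose that $X=C^{\mathrm T}C+SI$ spans $[\alpha,\beta]$, where $0\le S<\alpha$ and $\beta-S\ge\mu$. Then $Y=CC^{\mathrm T}+SI$ satisfies*

$$\Psi(Y)\ge\frac{\beta-S}{\alpha-S}\,\Psi(X).$$

*Proof.* Let $q_k,e_k$ denote the squared entries of $C$. Since $\tau(Y)^2=\tau(X)^2q_\ell/q_1$, it suffices to prove

$$F(Y)\ge\frac{q_1}{\alpha-S}F(X),\qquad G(Y)\mu^{p(Y)}\ge\frac{\beta-S}{q_\ell}\,G(X)\mu^{p(X)}.\tag{3}$$

Let $x$ and $y$ be the vectors $((-1)^{j-1}f_j)$ of $X$ and $Y$. The vector $(X-\alpha I)C^{\mathrm T}y=C^{\mathrm T}(Y-\alpha I)y$ is a multiple of $\mathbf 1_\ell$. By uniqueness, $C^{\mathrm T}y=\sqrt{q_1}\,x$.

Put $k=k(X)$, and let a bar indicate that the components after the $k$th are set to zero. The matrix $X[1,k]-\alpha I$ is not positive definite; for $k=\ell$ this is because $X$ spans $[\alpha,\beta]$. Hence

$$\bar x^{\mathrm T}(X-\alpha I)\bar x=x_k^2\,\frac{\det(X[1,k]-\alpha I)}{\det(X[1,k-1]-\alpha I)}\le0,$$

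that is, $\|C\bar x\|^2\le(\alpha-S)\|\bar x\|^2$. Since $C\bar x$ vanishes after its $k$th component,

$$\sqrt{q_1}\,\|\bar x\|^2=(C\bar x)^{\mathrm T}\bar y\le\sqrt{\alpha-S}\,\|\bar x\|\,\|\bar y\|.$$

With $D=C[1,k-1]$, we have $X[1,k-1]=D^{\mathrm T}D+SI$ and $Y[1,k-1]\succeq DD^{\mathrm T}+SI$. Thus $k(Y)\ge k$ and $F(Y)\ge\|\bar y\|^2$. This proves the first inequality in (3).

For the second, let $v$ be the vector $(g_j)$ of $X$, and put $\zeta=\sqrt{\beta-S}$ and $u=Cv/\zeta$. By uniqueness again, the vector $(g_j)$ of $Y$ is $\zeta u/\sqrt{q_\ell}$. Therefore

$$G(Y)=\frac{\beta-S}{q_\ell}\sum_{j\ge p(Y)}u_j^2.$$

Moreover,

$$\zeta u_j=\sqrt{q_j}\,v_j+\sqrt{e_j}\,v_{j+1}\quad(j\ge1),\qquad \zeta v_j=\sqrt{e_{j-1}}\,u_{j-1}+\sqrt{q_j}\,u_j\quad(j\ge2).\tag{4}$$

Put $p=p(X)$. By (4), $u_j>0$ for $j\ge p$, so $p(Y)\le p$. There are three cases.

- If $p=1$, then $\zeta^2(\|v\|^2-\|u\|^2)=v_1\det(\beta I-X)/\tau(X)\le0$.
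- If $p(Y)=p>1$, then $u_{p-1}\le0$, and (4) telescopes to $\zeta\sum_{j\ge p}(v_j^2-u_j^2)=\sqrt{e_{p-1}}\,u_{p-1}v_p\le0$.
- If $p(Y)<p$, then (4) and $\|C\|\le1$ give $\sum_{j\ge p-1}u_j^2\ge\zeta^2\sum_{j\ge p}v_j^2\ge\mu G(X)$.

In each case the second inequality in (3) follows. □

**Theorem 4.1** (Gap-free convergence of the dqds). *Let the shifts be admissible and otherwise arbitrary. Consider a chain indexed by $n=0,\dots,N$ whose first block has order at most $m$ and whose last block has order at least 2. Then*

$$\sum_{n=1}^{N-1}\log\frac{A_N-S^{(n)}}{a_N-S^{(n)}}\le12\,m\log\frac{\kappa_0}{\varepsilon}.\tag{5}$$

*Proof.* We may assume $N\ge2$ and scale so that $A_0=1$. Put $\alpha=a_N$, $\beta=A_N$ and $\mu=\varepsilon^2a_0\le1/4$. Let $\ell$ be the order of the last block. By Lemma 3.1(c),

$$\beta-S^{(n)}\ge\beta-S^{(N)}\ge e_1^{(N)}\ge\mu\qquad(n\le N).\tag{6}$$

Start from $X=(B^{(1)})^{\mathrm T}B^{(1)}+S^{(1)}I$. Its squared off-diagonal entries are $q_k^{(1)}e_k^{(1)}\ge\mu^2$, so $\Psi(X)\ge\mu^{3m}$ by (2).

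By Lemma 3.1(b), we reach $T^{(N)}$ from $X$ through exchanges at $S^{(1)},\dots,S^{(N)}$ and at most $m-\ell$ removals of an end row. By interlacing, every matrix on the way spans $[\alpha,\beta]$. Lemmas 4.1 and 4.2 give

$$\Psi(T^{(N)})\ge2^{\ell-m}\mu^{3m}\prod_{n=1}^N\frac{\beta-S^{(n)}}{\alpha-S^{(n)}}.$$

The squared off-diagonal entries of $T^{(N)}$ are $e_k^{(N)}q_{k+1}^{(N)}$, and $q_\ell^{(N)}\ge\alpha-S^{(N)}$. Hence (2), Lemma 3.1(c) and (6) give

$$\Psi(T^{(N)})\le\frac{\ell^2}{\mu^{2\ell-3}(\alpha-S^{(N)})}\le\frac{\ell^2}{\mu^{2\ell-2}}\cdot\frac{\beta-S^{(N)}}{\alpha-S^{(N)}}.$$

The product over $n\le N-1$ is therefore at most $4^m\mu^{-5m}\le\mu^{-6m}$. Since $\mu=(\varepsilon/\kappa_0)^2$, this is (5). □

In particular, even with zero shifts,

$$(N-1)\log\kappa_N\le6\,m\log(\kappa_0/\varepsilon).\tag{7}$$

## 5 Upper bounds on the number of iterations

Theorem 4.1 says that a block which survives for long has a narrow spectrum. Condition (P) then moves the accumulated shift towards that spectrum, and the argument repeats on a finer scale.

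**Theorem 5.1** (Upper bounds). *For an input matrix $B$ of order $m$, put*

$$R=m\log\bigl(2+L^{-1}\log\kappa(B)\bigr).$$

(a) *If the shifts satisfy* (P), *then Algorithm 3.1 terminates in $O(mL^2+R)$ iterations.*

(b) *If every shift equals $(1-\varepsilon^K)\sigma_{\min}^2$, where $K\ge1$, then it also terminates in $O(m^{3/2}/\sqrt K+R)$ iterations.*

*Proof.* It suffices to bound the length of a chain of blocks of order at least 2.

If $\kappa_n\ge1/\varepsilon$, then (7), applied from index $n$, shows that $24m+1$ further iterations at least halve $\log\kappa_n$. Hence $\kappa_n\le1/\varepsilon$ from some index $n_0=O(R)$ on. For chains starting at or after $n_0$, the right-hand side of (5) is at most $24mL$.

(a) Put $x_n=A_n-S^{(n)}=\sigma_{\max}(B^{(n)})^2$. Each iteration decreases $x_n$ by at least its shift.

Let $n\ge n_0$ and $k=\lceil96mL\rceil+1$. For the chain from $n$ to $n+k$, each term of (5) is at least $(A_{n+k}-a_{n+k})/x_n$. Thus $A_j-a_j\le x_n/4$ for all $j\ge n+k$. If such a $j$ has $x_j>x_n/2$, then

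$$\sigma_{\min}(B^{(j)})^2=x_j-(A_j-a_j)\ge x_j/2\ge x_n/4.$$

By (P), the next shift is then at least $x_n/(16m)$. This can happen at most $8m$ times. So $x_n$ is halved within $O(mL)$ iterations.

On the other hand, $x_n\ge e_1^{(n)}>\varepsilon^2a_{n_0}\ge\varepsilon^4x_{n_0}$. Only $O(L)$ halvings are possible.

(b) Suppose that $B^{(n)},\dots,B^{(n+k)}$ have the same order, with $n\ge n_0$. The blocks then have the same eigenvalues, and

$$a_n-S^{(n+j)}\le\varepsilon^{Kj}a_n,\qquad A_n-S^{(n+j)}>\varepsilon^2a_n.$$

By (5), $\sum_{j=1}^{k-1}(Kj-2)\le24m$, so $k=O(1+\sqrt{m/K})$. The order can drop at most $m-1$ times. □

If $m\le1/\varepsilon$ and $\kappa(B)\le\varepsilon^{-m}$, then $R=O(m\log m)$, and the bound in (a) is $O(mL^2)$. Part (b), with $K$ large, shows that a superlinear lower bound for well-conditioned matrices must assume some margin.

## 6 A lower bound for all shifts with a margin

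The construction uses the spectral coordinates in which the Toda lattice and the related matrix iterations become linear [4, 10]. The hard matrix has one tight cluster of eigenvalues, and many outliers below it that are spread over $\Theta(L)$ scales. An outlier can be split off only after its coordinate has moved a distance of order $mL$. Until then, the accumulated shift cannot pass it.

For a Jacobi matrix of order $\ell$, put $\omega_i=|v_1^i/v_\ell^i|$. By (1),

$$\omega_i=\frac{(v^i_1)^2}{\tau(T)}\prod_{r\ne i}|\lambda_i-\lambda_r|.\tag{8}$$

Reversing the order of the rows and columns replaces $\omega_i$ by $1/\omega_i$. In an exchange at $S$, the old and new eigenvectors satisfy $Cv=\sigma u$ and $C^{\mathrm T}u=\sigma v$ with $\sigma^2=\lambda_i-S$. Hence $u_\ell=\sqrt{q_\ell}\,v_\ell/\sigma$ and $u_1=\sigma v_1/\sqrt{q_1}$, so that

$$\omega_i\longmapsto\omega_i\,(\lambda_i-S)/\sqrt{q_1q_\ell}.\tag{9}$$

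The next lemma describes a deflation in these coordinates.

**Lemma 6.1** (A small off-diagonal entry). *Let the eigenvalues of a Jacobi matrix $T$ of order $\ell$ be at least $\Delta$ apart. Suppose that $t_k\le\gamma\Delta$, where $\ell\gamma$ is below a sufficiently small absolute constant. Then there is a set $H$ of $k$ indices such that the eigenvalues of $T'=T[1,k]$ can be labelled $\lambda_i'$ $(i\in H)$ with $|\lambda_i'-\lambda_i|\le t_k$. For some $c>0$ independent of $i$,*

$$\omega_i'=c\,e^{O(\ell\gamma)}\,\omega_i\prod_{r\notin H}|\lambda_i-\lambda_r|^{-1}\qquad(i\in H).\tag{10}$$

*Moreover, for $i\in H$ and $j\notin H$,*

$$\frac{\omega_j}{\omega_i}\prod_{r\in H,\ r\ne i}\frac{|\lambda_j-\lambda_r|}{|\lambda_i-\lambda_r|}\prod_{r\notin H,\ r\ne j}\frac{|\lambda_i-\lambda_r|}{|\lambda_j-\lambda_r|}=O(\gamma^2).\tag{11}$$

*Proof.* Replacing $t_k$ by zero is a perturbation of norm $t_k$. The resulting matrix has simple eigenvalues $\lambda_i'$ within $t_k$ of $\lambda_i$, and unit eigenvectors $z^i$ with $\|z^i-v^i\|=O(\gamma)$. Each $z^i$ is supported on one of the two diagonal blocks. Let $H$ consist of the indices that belong to the leading block.

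The three-term recurrence gives polynomials $P_r$ of degree $r-1$ with $v_r^i=v_1^iP_r(\lambda_i)$. For $r\le k$ and $i\in H$, we also have $z_r^i=z_1^iP_r(\lambda_i')$. By orthonormality, the polynomial $\sum_{r\le k}z_r^iP_r$ equals $1/z_1^i$ at $\lambda_i'$ and vanishes at the other $k-1$ eigenvalues of $T'$. Evaluating it at $\lambda_i$ gives

$$(z^i)^{\mathrm T}v^i=\frac{v_1^i}{z_1^i}\prod_{r\in H,\ r\ne i}\frac{\lambda_i-\lambda_r'}{\lambda_i'-\lambda_r'}.$$

Thus $z_1^i/v_1^i=e^{O(\ell\gamma)}$, however small these components may be. Now (10) follows from (8).

For a set $E$ of $k$ indices, let $W(E)$ be the squared determinant of $(v_r^i)_{r\le k,\,i\in E}$. By the Vandermonde formula and (8),

$$W(E)=c'\,\frac{\prod_{i\in E}\omega_i}{\prod_{i\in E,\ r\notin E}|\lambda_i-\lambda_r|},$$

where $c'$ does not depend on $E$. The left-hand side of (11) is therefore $W(H\cup\{j\}\setminus\{i\})/W(H)$.

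The matrix defining $W(H)$ consists of orthonormal vectors from which tails of norm $O(\gamma)$ have been removed. Hence $W(H)\ge1-O(\ell\gamma^2)\ge1/2$. In the numerator, column $j$ has norm $O(\gamma)$, and Hadamard's inequality gives the bound $O(\gamma^2)$. □

Implementations sometimes *flip* a block, that is, reverse the sequence $q_1,e_1,\dots,q_\ell$ [13]. The lower bound allows this as well.

**Theorem 6.1** (Lower bound). *There are absolute constants $c>0$ and $m_0$ with the following property. For $m\ge m_0$ and $\varepsilon\le m^{-8}$, there is a bidiagonal matrix $B$ of order $m$ with $\kappa(B)<2$ such that, for every $K\ge1$ and every choice of shifts satisfying* (M$_K$), *Algorithm 3.1 performs at least*

$$c\,\min\{mL^2,\ m^{3/2}/\sqrt K\}$$

*iterations on a block of order at least $9m/10$. This remains true if any block may be flipped before each iteration.*

*Proof.* Throughout, $m$ is sufficiently large.

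**The matrix.** Put

$$\eta=\varepsilon^{1/8}\le1/m,\qquad Z=\log(1/\eta),\qquad J=\lfloor m/10\rfloor,\qquad\theta=Z/J.$$

Define the *outliers* and the *cluster* by

$$\lambda_j=1-\rho_j,\quad\rho_j=\tfrac12e^{-j\theta}\quad(1\le j\le J),\qquad\quad\lambda_j=1+(j-J-1)\eta^5\quad(J<j\le m).$$

These numbers lie in $[1/2,1+\eta^4]$. Each outlier is at least $\eta/2$ from the cluster, and two outliers are at least $\eta\theta/2\ge\eta^2$ apart.

Let $T^{(0)}$ be the Jacobi matrix with these eigenvalues and with $(v_1^j)^2$ proportional to $\prod_{r\ne j}|\lambda_j-\lambda_r|^{-1}$. By (8), all the $\omega_j$ are equal. Define $B$ by $BB^{\mathrm T}=T^{(0)}$. Then $\kappa(B)<2$.

**The chain.** After each Split we follow a piece that has the largest eigenvalue. By Lemma 3.1(b), its Jacobi matrix evolves by exchanges and by *truncations* to leading or trailing submatrices. A flip adds an inverse exchange and a reversal. So an iteration contains at most two exchanges, counting inverse ones.

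A discarded entry is at most $2\varepsilon^2$, and every $q_k$ is at most 2. Thus each truncation cuts an off-diagonal entry of size at most $2\varepsilon$. There are fewer than $m$ truncations, so the eigenvalues drift by at most $2\eta^7$ in total. They keep their labels, and from now on $\lambda_j$ denotes the current value.

Lemma 6.1 applies to every truncation, with $\Delta=\eta^5/2$ and $\gamma=4\eta^3$. For a trailing submatrix we apply it to the reversed matrix. By Weyl's inequality, the largest eigenvalue along the chain stays above $1-O(m\varepsilon)$. Hence each truncation retains at least one cluster eigenvalue.

Put $\xi_j=\log(\omega_j/\omega_m)$, which is initially zero. A reversal preserves $|\xi_j|$. By (9) and (10),

- an exchange at $S$ changes $\xi_j$ by $\pm\log\dfrac{\lambda_m-S}{\lambda_j-S}$;
- a truncation changes $\xi_j$ by at most $O(\eta^2)+\sum_r\left|\log\dfrac{|\lambda_m-\lambda_r|}{|\lambda_j-\lambda_r|}\right|$, where $r$ runs over the removed indices.

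Let $N$ be the first $n$ for which the block contains no outlier, with $N=\infty$ if there is none. We consider only the iterations $n\le\min\{N,m^{3/2}\}$. During these, the accumulated shift is below an outlier, and so it is at least $\eta/3$ below the cluster.

**The cluster stays together.** We use induction on the truncations. Suppose that only outliers have been removed so far. For a cluster index $j$, each exchange and each removed outlier has contributed $O(\eta^3)$ to $\xi_j$. Hence

$$|\xi_j|=O(m^{3/2}\eta^3+m\eta^2)\le1.$$

If the next truncation divided the cluster, there would be adjacent cluster indices $i\in H$ and $j\notin H$. In (11), an outlier $r$ contributes a factor $1+O(\eta^4)$. A cluster index $r$ that lies $d$ places beyond the nearer of $i$ and $j$ contributes $((d+1)/d)^{\pm1}(1+O(\eta^2))$.

On each side of the pair, the product of the numbers $(d+1)/d$ is at most $m$. So the left-hand side of (11) is $\Omega(m^{-2})=\Omega(\eta^2)$. The right-hand side is $O(\eta^6)$, a contradiction.

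**An outlier must travel far.** Suppose that a truncation removes the outlier $j$, and apply (11) with $i=m$. Each of the other $m-J-1$ cluster indices contributes a factor of at least $(\eta/3)/(2\eta^4)\ge\eta^{-2}$. Each other outlier contributes at least $\eta^3$. Therefore

$$|\xi_j|\ge\bigl(2(m-J-1)-3J\bigr)Z.$$

Earlier truncations account for at most $3JZ+1$ of this. Since $2m-8J-3\ge m$, we obtain

$$\sum\log\frac{\lambda_m-S}{\lambda_j-S}\ge mZ,\tag{12}$$

where the sum is over the exchanges made before $j$ is removed.

These two arguments also show that $T^{(0)}$ has no off-diagonal entry of size at most $2\varepsilon$. So the initial Split discards nothing.

**Counting the iterations.** If $N>m^{3/2}$, the theorem follows, because the cluster has at least $9m/10$ members. Otherwise (12) holds for all $J$ outliers.

Call the smallest outlier present at the start of an iteration its *leader*. Let $n_j$ be the number of iterations led by $j$. These iterations are consecutive, and $\sum_jn_j=N$.

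When $j$ becomes the leader, the accumulated shift is zero or lies below a smaller outlier. Thus $\lambda_j-S\ge\eta^2/2$ at that time. By (M$_K$), each shift leaves at least the fraction $\varepsilon^K$ of this difference. By interlacing, truncations do not decrease it. In the $k$th iteration led by $j$, each of its terms in (12) is therefore at most

$$\log(4\eta^{-2}\varepsilon^{-Kk})\le11KkZ.$$

Altogether, the iterations led by $j$ contribute at most $22Kn_j^2Z$ to its sum (12).

Next consider an exchange in an iteration led by $i$. The accumulated shift is below $\lambda_i$. Allowing for the drift, every outlier $j>i$ that is still present satisfies

$$\log\frac{\lambda_m-S}{\lambda_j-S}\le\log\left(1+\frac{4\rho_j}{\rho_i-\rho_j}\right)=\log\left(1+\frac4{e^{(j-i)\theta}-1}\right).$$

The sum of these terms over $j>i$ is at most $C_0/\theta$, where

$$C_0=\int_0^\infty\log\left(1+\frac4{e^x-1}\right)dx<\infty.$$

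Over the whole run, outliers thus receive a total of at most $2NC_0J/Z$ while they are not leading.

At most $N\sqrt{44K/m}$ outliers have $n_j\ge\sqrt{m/(44K)}$. By (12), each of the others receives at least $mZ/2$ while it is not leading. Consequently,

$$J\le N\sqrt{\frac{44K}{m}}+\frac{4C_0NJ}{mZ^2}.$$

One of the two terms is at least $J/2$. Since $Z=L/8$, the theorem follows. □

The proof uses only that discarded entries satisfy $e_k\le2\varepsilon^2$. It therefore applies to any other off-diagonal test with this property. Combining the bounds gives the worst-case complexity.

**Corollary 6.1** (Worst-case complexity of the dqds). *Let $m$ be sufficiently large and $\varepsilon\le m^{-8}$. Consider the largest number of iterations of Algorithm 3.1 over inputs of order $m$ with $\kappa(B)\le\varepsilon^{-m}$.*

(a) *Its minimum over all strategies satisfying* (M$_1$) *is $\Theta(\min\{mL^2,m^{3/2}\})$.*

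(b) *If $m\ge L^4$, it is $\Theta(mL^2)$ for every strategy satisfying* (P) *and* (M$_K$), *with constants depending only on $K$. In particular, it is $\Theta(mL^2)$ for the Johnson shift.*

*Proof.* Here $R=O(m\log m)$, which is both $O(mL^2)$ and $O(m^{3/2})$. The lower bounds come from Theorem 6.1.

For (a), the shift $(1-\varepsilon)\sigma_{\min}^2$ satisfies (P), so both parts of Theorem 5.1 apply to it.

For (b), we have $mL^2\le m^{3/2}$. Theorem 5.1(a) gives the upper bound, and Lemma 3.2 covers the Johnson shift. □

In case (b), the iterations on the matrix of Theorem 6.1 cost $\Theta(m^2L^2)$ operations. Bisection finds all its singular values to relative accuracy $\varepsilon$ in $O(m^2L)$ operations.

## 7 Conclusion

We have proved a gap-free convergence estimate for the dqds algorithm that holds for all admissible shifts and across deflations. In exact arithmetic, for $\log^4(1/\varepsilon)\le m\le\varepsilon^{-1/8}$ and condition numbers up to $\varepsilon^{-m}$, the algorithm with off-diagonal deflation takes $\Theta(m\log^2(1/\varepsilon))$ iterations in the worst case. This is true of every shift strategy with progress and a fixed margin exponent. The Johnson shift is thus as good in the worst case, up to a constant factor, as a shift accurate to the full tolerance.

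Three questions are left open: whether the lower bound extends to $\varepsilon>m^{-8}$, what the exact cost of the Johnson shift is when $m<\log^4(1/\varepsilon)$, and how rounding errors affect the bounds.
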